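# Functionals with an Exponentially Stabilizing Add-One Cost Are Sums of Stabilizing Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong stabilization is a condition on the add-one cost of a functional, and it is commonly used when no representation by score functions is at hand. We prove that, when the radius of stabilization decays exponentially, such a representation always exists. For Poisson or binomial input on a compact geodesic space with regular volume growth, the functional equals a constant plus a sum of stabilizing scores. The scores have the same tail exponent as the add-one cost, and all its moments of smaller order, uniformly in the location and the sample size. The exponent is optimal and the converse is false. We also show that exponential strong stabilization at one intensity implies it at all nearby intensities, and we construct a functional whose flexible add-one costs are well behaved but which is not a sum of exponentially stabilizing scores.

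## 1. Introduction

Let $\mathbb Q$ be a probability measure on a metric space $(\mathbb X,d)$. Write $\mathcal P_s$ for the Poisson process with intensity measure $s\mathbb Q$ and $\xi_n$ for a sample of $n$ independent points from $\mathbb Q$. There are two standard ways of saying that a statistic $F(\mathcal P_s)$ or $F(\xi_n)$ is local. *Strong stabilization*, which goes back to [KL96, PY01], asks that the add-one cost
$$D_xF(\mu):=F(\mu+\delta_x)-F(\mu)$$
be determined by the points in a random ball around $x$. *Score-based stabilization* [PY05, LSY19] asks that $F(\mu)=\sum_{x\in\mu}f(x,\mu)$, with each score $f(x,\mu)$ determined by the points in a random ball around $x$.

Both notions support a theory of normal approximation. Starting from the second-order Poincaré inequality of [LPS16], presumably optimal rates were obtained in [LSY19] for sums of exponentially stabilizing scores. Bounds in terms of add-one costs alone were given in [LPY22]. Shi, Balasubramanian and Polonik [SBP22] then obtained presumably optimal rates under strong stabilization with an exponentially decaying radius. Their aim was to reach functionals that need not be sums of scores, and they regard strong stabilization as the more general notion [SBP22, Remark 2.1]. However, their three applications with an exponential tail are all sums of scores.

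This suggests a question: *Is there a functional with an exponentially stabilizing add-one cost that is not a sum of exponentially stabilizing scores?* On the usual sample spaces, such as convex bodies and compact connected manifolds, we show that there is none. Our contributions are the following.

- In Theorem 3.1, we construct scores for an arbitrary such functional, for both Poisson and binomial input. They inherit the tail exponent of the radius, the decay away from a set $\mathbb K$, and the moments of every smaller order.
- In Theorem 3.2, we show that the assumptions on the add-one cost survive any small change of the intensity measure. The permitted change does not shrink as $s$ grows.
- In Theorems 4.1–4.3, we show that the converse of Theorem 3.1 fails, that its exponent is optimal, and that strong stabilization cannot be replaced by bounds on the flexible add-one costs of [SBP22].

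With exponential tails, strong stabilization is therefore the strictly *more restrictive* of the two notions.

**Organization.** Section 2 gives the setting and assumptions. Section 3 states the main results and compares them with earlier work. Section 4 separates the notions of stabilization. Sections 5 and 6 contain the proofs.

## 2. Preliminaries

### 2.1. Point Process Basics

Throughout, $(\mathbb X,d)$ is a compact geodesic metric space with more than one point, and $\mathbb Q$ is a Borel probability measure. Fix $\omega>0$. For $s\ge1$, put $d_s:=s^{1/\omega}d$ and $\lambda:=s\mathbb Q$. Closed balls $B_x(r)$ and diameters always refer to $d_s$. We assume that, for some $\kappa\ge 1$,
$$\kappa^{-1}r^\omega\le\lambda(B_x(r))\le\kappa r^\omega,\qquad x\in\mathbb X,\quad 0<r\le\operatorname{diam}\mathbb X. \tag{2.1}$$
This condition does not depend on $s$, and it gives $\operatorname{diam}\mathbb X\le(\kappa s)^{1/\omega}$. It corresponds to conditions (2.5) and (4.2) of [SBP22]. It holds for any density bounded away from zero and infinity on a convex body or a compact connected Riemannian manifold.

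Let $\mathbf N$ be the space of finite counting measures on $\mathbb X$. Sums over $x\in\mu$ count multiplicities. A functional is a Borel map $F:\mathbf N\to\mathbb R$, and it may depend on $s$ in any way. The symbol $\eta$ stands for the sample as seen from one of its points:
$$\eta=\mathcal P_s\quad\text{(Poisson input)},\qquad \eta=\xi_{n-1}\ \text{ with } s=n\ge2\quad\text{(binomial input)}.$$
We use the Mecke formula $\mathbb E\sum_{x\in\mathcal P_s}\varphi(x,\mathcal P_s-\delta_x)=\int\mathbb E\varphi(x,\mathcal P_s)\,\lambda(dx)$, valid for $\varphi\ge0$, and its marked version [LP17].

### 2.2. Stabilization

One definition covers both notions.

**Definition 2.1 (Radius of Stabilization).** A function $g:\mathbf N\to\mathbb R$ is *$r$-determined at $(x,\mu)$* if $g(\mu')=g(\mu)$ for every $\mu'\in\mathbf N$ that agrees with $\mu$ on $B_x(r)$. We write $R(g,x,\mu)$ for the infimum of such $r$.

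For $g=D_xF$, this is the smallest radius of strong stabilization in the sense of [PY01]. For $g=f(x,\cdot+\delta_x)$, it is the smallest radius of score-based stabilization. It never exceeds $\operatorname{diam}\mathbb X$. Whether $g$ is $r$-determined at $(x,\mu)$ depends only on $\mu|_{B_x(r)}$.

The set on which a Borel function fails to be $r$-determined is a projection of a Borel set, and hence is universally measurable. We complete all measures without further comment.

### 2.3. Assumptions

Fix a nonempty set $\mathbb K\subset\mathbb X$ and an exponent $0<\alpha\le\omega$.

**Assumption 2.1 (Condition $\mathsf A(\alpha,p)$).** A family $(g_x)_{x\in\mathbb X}$ of functions on $\mathbf N$ satisfies $\mathsf A(\alpha,p)$ under $\eta$, with constants $a,b>0$, if for all $x\in\mathbb X$ and $r\ge0$,
$$\mathbb P\big(R(g_x,x,\eta)\ge r\big)\le ae^{-br^\alpha},\tag{A1}$$
$$\mathbb P\big(g_x(\eta)\ne0\big)\le ae^{-b\,d_s(x,\mathbb K)^\alpha},\tag{A2}$$
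$$\mathbb E|g_x(\eta)|^p\le a.\tag{A3}$$
The *add-one cost* satisfies the condition if $g_x=D_xF$ does. A *score* $f$ satisfies it if $g_x=f(x,\cdot+\delta_x)$ does.

For the add-one cost, (A1)–(A3) follow from Assumptions 2.1–2.3 of [SBP22], with $\alpha$ the minimum of $\omega$ and their two exponents. Condition (A2) is vacuous when $\mathbb K=\mathbb X$.

## 3. Main Results

In both theorems, $1\le q<p$. Every constant in the conclusions depends only on $a,b,\alpha,p,q,\kappa,\omega$. In particular, none depends on $s$.

**Theorem 3.1 (Score Representation).** *For Poisson or binomial input, suppose that the add-one cost of $F$ satisfies $\mathsf A(\alpha,p)$ under $\eta$ with constants $a,b$. Then there are a number $m=m(F,s)$ and a Borel score $f$ such that*
$$F(\mu)=m+\sum_{x\in\mu}f(x,\mu)\qquad\text{for every nonzero }\mu\in\mathbf N,\tag{3.1}$$
*and $f$ satisfies $\mathsf A(\alpha,q)$ under $\eta$.*

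**Remark 3.1.**

1. The identity (3.1) is exact, and the scores use no additional randomness. The number $m$ is needed because the add-one cost does not see constants. It disappears on centering.
2. In the setting of Section 2, every functional covered by [SBP22, Corollary 3.1] is thus, up to a constant, a sum of exponentially stabilizing scores with bounded moments of some order greater than four.
3. Hypothesis and conclusion both concern a single inserted point, as in [PY05]. The conditions of [LSY19] involve up to seven further inserted points. We neither assume nor prove bounds of that kind.
4. Our scores need not inherit the symmetries of $F$. We do not know whether a translation invariant $F$ on a torus always has translation invariant scores as in the theorem.

The assumptions concern one intensity only, while the proof has to evaluate $F$ on configurations that are far from typical for that intensity. The estimate that makes this possible has a second consequence.

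**Theorem 3.2 (Stability under a Change of Intensity).** *Suppose that the add-one cost of $F$ satisfies $\mathsf A(\alpha,p)$ under $\mathcal P_s$ with constants $a,b$. There is a constant $\varepsilon>0$ such that, for every Borel function $v:\mathbb X\to[1-\varepsilon,1+\varepsilon]$, the add-one cost of the same $F$ satisfies $\mathsf A(\alpha,q)$ under the Poisson process with intensity measure $v\,d\lambda$.*

**Remark 3.2.** For $\alpha<\omega$, a direct change of measure does not give Theorem 3.2. On $B_x(r)$ it costs a factor $e^{C\varepsilon^2r^\omega}$, which overwhelms $e^{-br^\alpha}$. Indeed, general stopping radii have no such stability. Consider the first integer $r\ge1$ at which $B_x(r)$ holds at most $\lambda(B_x(r))+r^{(\omega+\alpha)/2}$ points. It has a tail as in (A1) under $\mathcal P_s$. After any fixed proportional increase of the intensity, it exceeds $\operatorname{diam}\mathbb X$ with probability bounded away from zero.

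**Comparison to related works.** The passage from scores to cost operators is well developed: [LSY19] bounds the first- and second-order costs of a sum of stabilizing scores. The recent papers [TY26, BYY26, CXY26] weaken the locality required of the scores, but their localization results again start from a given sum. We know of no earlier result that produces stabilizing scores from a stabilizing add-one cost.

The closest results come from statistical mechanics, where one recovers an interaction from energy differences. Kozlov [Koz74] and Sullivan [Sul73] did this on lattices, and Jahnel and Külske [JK17] for point processes. The device of expanding around a reference configuration is taken from that theory. There, a deterministic range passes to the potential [JK17, Corollary 3.7], and uniform quasilocality yields a summable potential [JK17, Theorem 3.8]. Those results do not control a random, unbounded range whose tail is known under only one measure. The new steps here are the choice of the reference by the Lovász local lemma and Proposition 5.1. In the lattice theory, translation invariance is a real obstruction [BGMMT20], which is one reason for caution in Remark 3.1(4).

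## 4. Applications: Separating the Notions of Stabilization

In this section, $\mathbb X=\mathbb K=[0,1]^d$ with Lebesgue measure, $\omega=d$, and the input is Poisson. For a score $f$, put
$$r_s:=s^{1/d}/7,\qquad \pi_s(f):=\sup_{x}\mathbb P\big(R(f(x,\cdot+\delta_x),x,\mathcal P_s)\ge r_s\big).$$
If $f$ satisfies (A1), then $\pi_s(f)\le Ce^{-cs^{\alpha/d}}$. All constants below are independent of $s$.

### 4.1. Failure of the Converse

**Theorem 4.1.** *There are scores $f_s$, bounded by one and satisfying $\mathsf A(d,p)$ for every $p$, whose sums $F_s$ have $R(D_xF_s,x,\mu)\ge s^{1/d}/2$ for all $x$ and $\mu$.*

The inclusion given by Theorem 3.1 is therefore strict.

### 4.2. Optimality of the Exponent

A functional has many score representations, so one might hope to choose scores with a lighter tail than the add-one cost. In general this is impossible.

**Theorem 4.2.** *For each $0<\alpha\le d$, there are functionals $F_s$ whose add-one costs satisfy $\mathsf A(\alpha,p)$ for every $p$, and such that every representation (3.1) has $\pi_s(f)\ge e^{-Cs^{\alpha/d}}$ for large $s$.*

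### 4.3. Flexible Add-One Costs

For a window $A\subset\mathbb X$, the flexible add-one costs of [SBP22] are
$$D_xF(A):=D_xF(\mathcal P_s|_A),\qquad D_xF^y(A):=D_xF(\mathcal P_s|_A+\delta_y).$$
The general bound [SBP22, Theorem 3.1] uses only their moments and the differences between them. Unlike its strongly stabilizing corollary, it does reach beyond sums of exponentially stabilizing scores.

**Theorem 4.3.** *There are functionals $F_s$, $s\ge6$, with the following properties.*

1. *For all $x,y$ and every Borel window $A$, the costs $D_xF_s(A)$ and $D_xF^y_s(A)$ lie in $[0,2]$, and each equals $1$ with probability at least $1-2^{4-s/3}$.*
2. *Every representation (3.1) has $\pi_s(f)\ge1/(4s)$.*

No moment condition is placed on the scores in Theorems 4.2 and 4.3.

## 5. Proofs for Section 3

The constants $c,C>0$ may change from line to line, and depend only on $a,b,\alpha,p,q,\kappa,\omega$. Put $\sigma:=s^{\alpha/\omega}$. Then $\sigma\le s$ and $(\operatorname{diam}\mathbb X)^\alpha\le C\sigma$, so an event of probability $Ce^{-c\sigma}$ can always be ignored in (A1) and (A2).

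We cut $\mathbb X$ into cells, fix a deterministic configuration $z$, and replace $z$ by the sample one cell at a time. The increments of $F$ will become the scores. The main point is that each increment needs $z$ in only a few cells. Everywhere else, $z$ can be exchanged for the sample without affecting it.

### 5.1. Cells

Let $L\ge1$, to be chosen later. Let $I\subset\mathbb X$ be a maximal set with mutual distances at least $L$. Order $I$, and let $(V_i)_{i\in I}$ be its Voronoi partition, with ties broken by the order. Then $B_i(L/3)\subset V_i\subset B_i(L)$. Write $|i-j|:=d_s(i,j)/L$ and $\mu_i:=\mu|_{V_i}$. By (2.1),
$$\#\{j:|i-j|\le r\}\le\kappa^2(4r)^\omega,\qquad r\ge1.\tag{5.1}$$
If $|i-j|>r\ge4$, then points of $V_i$ and $V_j$ are more than $Lr/2$ apart.

Let $\rho_i(g,\mu)$ be the least $r\ge0$ such that $g(\mu')=g(\mu)$ whenever $\mu'_j=\mu_j$ for all $j$ with $|i-j|\le r$. For configurations $u,u'$ in $V_i$, define the *cell cost*
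$$\Delta_i^{u,u'}(\mu):=F(\mu|_{V_i^c}+u)-F(\mu|_{V_i^c}+u').$$

Let $X,X'$ be independent copies of $\mathcal P_s$, and let $V$ be a Borel set. Give their $N:=X(V)+X'(V)$ points in $V$ independent uniform times in $[0,1]$. Start from $X$. At its time, a point of $X$ is deleted and a point of $X'$ is inserted. This gives
$$F(X)-F(X|_{V^c}+X'|_V)=\sum_{l=1}^N\pm D_{x_l}F(\mu^l),\tag{5.2}$$
where $\mu^l$ is the configuration at the time of $x_l$, without $x_l$. At each fixed time the configuration has the law of $\mathcal P_s$. The Mecke formula therefore gives, for $\varphi\ge0$,
$$\mathbb E\sum_{l=1}^N\varphi(x_l,\mu^l)=2\int_V\mathbb E\varphi(x,\mathcal P_s)\,\lambda(dx).\tag{5.3}$$

Take $V=V_i$ and $r\ge4$. Identity (5.2) remains true if all configurations in it are changed in the same way outside $V_i$. Hence, if every $D_{x_l}F$ is $(Lr/2)$-determined at $(x_l,\mu^l)$, then $\rho_i(\Delta_i^{X_i,X_i'},X)\le r$. If the add-one cost satisfies (A1) under $\mathcal P_s$, it follows that
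$$\mathbb P\big(\rho_i(\Delta_i^{X_i,X'_i},X)>r\big)\le CL^\omega e^{-c(Lr)^\alpha},\qquad r\ge4,\tag{5.4}$$
with $c,C$ independent of $L$.

Next we assign a weight to each set $S\subset I\setminus\{i\}$. Put $j_0:=i$. List $S$ as $j_1,j_2,\dots$ by choosing $j_t$ as far as possible from $\{j_0,\dots,j_{t-1}\}$, with ties broken by the order. Let $e_t$ be this distance, so that $e_1\ge e_2\ge\dots\ge1$. Define
$$w_i(S):=\prod_{t=1}^{|S|}(2e_t),\qquad w_i(\emptyset):=1.$$
Then $w_i(S)\ge2^{|S|}$, and $w_i(S)\ge2|i-j|$ for each $j\in S$.

**Lemma 5.1.** *There is $\gamma=\gamma(\kappa,\omega)>0$ such that, for all $i$,*
$$\sum_{j\ne i}(2|i-j|)^{-\gamma}\le\frac14,\qquad\sum_{S\subset I\setminus\{i\}}w_i(S)^{-\gamma}\le2.$$

*Proof.* The first bound holds for large $\gamma$ by (5.1). Give an edge $\{j,k\}$ the weight $(2|j-k|)^{-\gamma}$, and give a tree the product of its edge weights. Joining each $j_t$ to a nearest predecessor produces a tree on $S\cup\{i\}$ of weight $w_i(S)^{-\gamma}$.

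Let $T_h$ be the total weight of the trees of height at most $h$ with a given root, maximized over the root. Then $T_0=1$. Decomposing at the root gives $T_{h+1}\le e^{T_h/4}$, so $T_h\le2$ for all $h$. ∎

### 5.2. Stabilization of Hybrid Configurations

In this subsection, $X$ and $Y$ are any random configurations such that the pairs $(X_j,Y_j)$, $j\in I$, are independent. In particular, $Y$ may be deterministic. For $S\subset I$, the *hybrid* $X^S$ equals $Y$ on the cells indexed by $S$ and equals $X$ elsewhere. Put
$$\Delta_j:=\Delta_j^{X_j,Y_j},\qquad\rho_j^*:=\max_{S\subset I}\rho_j(\Delta_j,X^S),\qquad\mathcal C_i:=\{j\ne i:\rho^*_j\ge|i-j|\}.$$
We call $\mathcal C_i$ the *core* of $i$. The event $\{\rho_j^*>r\}$ depends only on the pairs $(X_k,Y_k)$ with $|k-j|\le r$. Since $\Delta_j$ ignores cell $j$ of its argument, the maximum may be restricted to $S\subset I\setminus\{j\}$.

**Lemma 5.2 (Reduction to the Core).** *Let $g=\Delta_i^{u,u'}$ for any $u,u'$, and let $J\subset I\setminus\{i\}$.*

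*(a) We have $g(X^J)=g(X^{J\cap\mathcal C_i})$.*

*(b) If $\rho_i(g,X^J)>2r$, then $\rho_i(g,X^S)>r$ for $S=\{j\in J\cap\mathcal C_i:|i-j|\le r\}$.*

*Proof.* Let $j\notin\mathcal C_i\cup\{i\}$. Suppose that $\mu$ agrees with some hybrid on the cells within distance $\rho_j^*$ of $j$. Cell $i$ is not among these cells. Hence $\Delta_j(\mu)$ has the same value whether cell $i$ holds $u$ or $u'$. Rearranging the four values of $F$ involved, we find that $g(\mu)$ has the same value whether cell $j$ holds $X_j$ or $Y_j$.

For (a), use this to switch the cells $j\in J\setminus\mathcal C_i$ from $Y_j$ to $X_j$, one at a time.

For (b), let $\mu$ be any configuration that agrees with $X^J$ on the cells within distance $2r$ of $i$. Switch only those $j\in J\setminus\mathcal C_i$ with $|i-j|\le r$. Each has $\rho_j^*<r$, so the first paragraph applies at every step and $g$ does not change. The final configuration agrees with $X^S$ on the cells within distance $r$ of $i$. If $\rho_i(g,X^S)\le r$, we conclude that $g(\mu)=g(X^S)$ for all such $\mu$. This means that $\rho_i(g,X^J)\le2r$. ∎

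The next proposition turns a bound for each hybrid, which is useless when $S$ is large, into a bound for all hybrids at once.

**Proposition 5.1.** *For $0<\theta<1$ there are constants $\Lambda,C_\theta$, depending only on $\theta,\alpha,\kappa,\omega$, with the following property. Suppose that for all $i$, all $S\subset I\setminus\{i\}$ and all integers $k\ge2$,*
$$\mathbb P\big(\rho_i(\Delta_i,X^S)>2^k\big)\le16\,w_i(S)^{2\gamma+1}e^{-\Lambda2^{\alpha k}}.\tag{5.5}$$
*Then, with $\Lambda':=2^{-\alpha-2}\Lambda$,*
$$\mathbb P(\rho_i^*>2^k)\le e^{-\Lambda'2^{\alpha k}},\qquad i\in I,\quad k\ge2.\tag{5.6}$$
*Moreover, if random variables $Z_S\ge0$ satisfy $\mathbb EZ_S\le H\,w_i(S)^{2\gamma+1}$ for all $S\subset I\setminus\{i\}$, then*
$$\mathbb E\max_{S\subset\mathcal C_i}Z_S^\theta\le C_\theta H^\theta.\tag{5.7}$$

*Proof.* Put $\tau:=(4\gamma+1)/(1-\theta)$.

*Step 1: the core is small.* Assume (5.6) for all sites and all indices up to $k$. Let $S$ lie within distance $2^k$ of $i$, and list it as in the definition of $w_i(S)$. For $l\ge0$, put
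$$n_l:=\#\{t:e_t\ge2^l\},\qquad M:=\max_{l\ge4}2^{\alpha(l-2)}n_l.$$
Note that $n_l=0$ for $l>k$. Let $4\le l\le k$. The points $j_0,\dots,j_{n_l}$ have mutual distances at least $2^l$. If $S\subset\mathcal C_i$, then $\rho^*_{j_t}>2^{l-2}$ for $1\le t\le n_l$. These $n_l$ events depend on disjoint sets of cells, so they are independent. Choosing the best $l$ gives
$$\mathbb P(S\subset\mathcal C_i)\le e^{-\Lambda'M}.$$

Every point of $S$ is within distance $16$ of one of $j_0,\dots,j_{n_4}$. Thus $n_0\le\kappa^2 64^\omega(n_4+1)$ by (5.1). Also,
$$\log_2w_i(S)\le n_0+\sum_{l\ge0}n_l\le5n_0+M\sum_{l\ge4}2^{-\alpha(l-2)}.$$
Hence $\log w_i(S)\le C_1(1+M)$, with $C_1=C_1(\alpha,\kappa,\omega)$. Provided that $\Lambda'\ge\tau C_1$, we obtain
$$\mathbb P(S\subset\mathcal C_i)\le e^{\tau C_1}w_i(S)^{-\tau}.\tag{5.8}$$

*Step 2: induction on $k$.* The event $\{\rho_i(\Delta_i,X^S)>4\}$ depends on $S$ only through its part within distance $4$ of $i$. By (5.1), there are boundedly many such parts, and their weights are bounded. A union bound in (5.5) proves (5.6) for $k=2$ when $\Lambda$ is large.

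Assume (5.6) up to $k$. If $\rho_i^*>2^{k+1}$, Lemma 5.2(b) provides a set $S\subset\mathcal C_i$, within distance $2^k$ of $i$, with $\rho_i(\Delta_i,X^S)>2^k$. By the Cauchy–Schwarz inequality, (5.5), (5.8) and Lemma 5.1,
$$\mathbb P(\rho_i^*>2^{k+1})\le4e^{\tau C_1/2}e^{-\Lambda2^{\alpha k}/2}\sum_Sw_i(S)^{(2\gamma+1-\tau)/2}\le8e^{\tau C_1/2}e^{-\Lambda2^{\alpha k}/2}.$$
For $\Lambda$ large, independently of $k$, this is at most $e^{-\Lambda2^{\alpha k}/4}=e^{-\Lambda'2^{\alpha(k+1)}}$. This proves (5.6), and hence (5.8) for all $S$.

*Step 3: proof of (5.7).* By Hölder's inequality, (5.8) and Lemma 5.1,
$$\mathbb E\max_{S\subset\mathcal C_i}Z_S^\theta\le\sum_S(\mathbb EZ_S)^\theta\,\mathbb P(S\subset\mathcal C_i)^{1-\theta}\le e^{\tau C_1}H^\theta\sum_Sw_i(S)^{-\gamma}\le2e^{\tau C_1}H^\theta.\qquad∎$$

### 5.3. Passing between Poisson and Binomial Input

Let $\mathsf A^*(\alpha,u)$ denote (A1) and (A2) together with the truncated moment bound
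$$\sup_x\mathbb E\big(|g_x(\eta)|\wedge e^{c\sigma}\big)^u\le C.$$

**Lemma 5.3.** *Let $s=n\ge2$ and $0<u'<u$. A family that satisfies $\mathsf A^*(\alpha,u)$ under one of $\mathcal P_n$ and $\xi_{n-1}$ satisfies $\mathsf A^*(\alpha,u')$ under the other, with constants independent of $n$.*

*Proof.* Fix $\delta>0$ with $(1-16\delta)u>u'$. Put $r_*:=(\delta n/\kappa)^{1/\omega}$ and $B:=B_x(r_*)$, so that $t:=\mathbb Q(B)\le\delta$. At a configuration with $k\le n-1$ points, the density of $\xi_{n-1}|_B$ with respect to $\mathcal P_n|_B$ is
$$\ell(k)=\frac{\mathbb P(\mathrm{Poi}(n(1-t))=n-1-k)}{\mathbb P(\mathrm{Poi}(n)=n-1)}.$$
Stirling's formula and the inequality $j\log(j/h)-j+h\le(j-h)^2/h$ give
$$c\,e^{-4(k-nt)^2/n}\le\ell(k)\le C.$$
Thus $\mathbb P(\xi_{n-1}\in E)\le C\,\mathbb P(\mathcal P_n\in E)$ for every event $E$ determined by the restriction to $B$.

For the other direction, put $\pi:=\max\{\mathbb P(\xi_{n-1}\in E),e^{-\delta n/4}\}$ and $y:=(4\delta n\log(1/\pi))^{1/2}\le\delta n$. Bernstein's inequality gives $\mathbb P(|\mathcal P_n(B)-nt|>y)\le2\pi$. On the complementary event, $\mathcal P_n(B)\le2\delta n\le n-1$. Hence
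$$\mathbb P(\mathcal P_n\in E)\le2\pi+Ce^{4y^2/n}\pi\le C\pi^{1-16\delta}.$$

Apply these bounds to the event that $g_x$ is not $r$-determined, for $r\le r_*$. Since $\operatorname{diam}\mathbb X\le Cr_*$, this transfers (A1). Next apply them to the event that $g_x$ is $r_*$-determined and $|g_x|>h$. If $\eta$ is the given process and $\eta'$ is the other one, we get
$$\mathbb P(|g_x(\eta')|>h)\le C\,\mathbb P(|g_x(\eta)|>h)^{1-16\delta}+Ce^{-c\sigma}.$$
The case $h=0$ gives (A2). Markov's inequality and integration over $h\le e^{c'\sigma}$, with $c'$ small, give the truncated moment bound. ∎

### 5.4. Proof of Theorem 3.1

We use the Lovász local lemma [EL75] in the following form; see [AS16, Lemma 5.1.1].

**Theorem 5.1.** *Let $(E_t)$ be finitely many events, each determined by a subset of a family of independent random elements. Write $t\sim t'$ if $t\ne t'$ and the two subsets intersect. If there are $y_t\in[0,1)$ with $\mathbb P(E_t)\le y_t\prod_{t'\sim t}(1-y_{t'})$ for all $t$, then with positive probability no $E_t$ occurs.*

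Choose $\theta<1$ with $\theta^6p>q$, and write $p_k:=\theta^kp$. Take $\Lambda$ from Proposition 5.1. By Lemma 5.3, for either input the add-one cost satisfies $\mathsf A^*(\alpha,p_1)$ under $\mathcal P_s$. Let $X,X'$ be independent copies of $\mathcal P_s$.

*Step 1: the reference configuration.* By (5.4), we can fix $L$ so large that, for all $i$,
$$\sum_{k\ge2}e^{\Lambda2^{\alpha k}}\,\mathbb P\big(\rho_i(\Delta_i^{X_i,X_i'},X)>2^k\big)\le\frac12.$$
From now on, $L$ is one of our constants. For a small constant $\beta>0$, put
$$\psi_i(t):=e^{\beta d_s(i,\mathbb K)^\alpha}\mathbf 1\{t\ne0\}+\big(|t|\wedge e^{\beta\sigma}\big)^{p_2}.$$
Then $\mathbb E\psi_i(\Delta_i^{X_i,X_i'}(X))\le C_2$ for a constant $C_2$. For the first term, use (5.2), (5.3) and (A2). For the second, truncate each summand in (5.2) and apply
$$\sum_{l\le N}|t_l|\le N^{1-1/u}\Big(\sum_{l\le N}|t_l|^u\Big)^{1/u}\tag{5.9}$$
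with $u=p_1$. Then use Hölder's inequality and (5.3), noting that $N$ is Poisson with bounded mean.

For $\mu\in\mathbf N$ and a configuration $u$ in $V_i$, define
$$U_i(\mu,u):=\sum_{k\ge2}e^{\Lambda2^{\alpha k}}\mathbf 1\{\rho_i(\Delta_i^{\mu_i,u},\mu)>2^k\}+\frac{\psi_i(\Delta_i^{\mu_i,u}(\mu))}{2C_2}.$$
Thus $\mathbb EU_i(X,X_i')\le1$. We claim that there is a deterministic $z\in\mathbf N$ such that the hybrids of $X$ with $Y=z$ satisfy
$$\mathbb EU_i(X^S,z_i)\le16\,w_i(S)^{2\gamma+1}\qquad\text{for all }i\text{ and }S\subset I\setminus\{i\}.\tag{5.10}$$

Draw $z$ from the law of $\mathcal P_s$. Let $E_{i,S}$ be the event that (5.10) fails for $(i,S)$, the expectation being over $X$ only. This event is determined by the $z_j$ with $j\in S\cup\{i\}$. By Fubini's theorem and Markov's inequality, it has probability at most $w_i(S)^{-2\gamma-1}/16$.

Put $y_{i,S}:=w_i(S)^{-2\gamma}/8$. For each $j$, Lemma 5.1 gives
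$$\sum_{(i,S):\,j\in S\cup\{i\}}y_{i,S}\le\frac18\Big(2+2\sum_{i\ne j}(2|i-j|)^{-\gamma}\Big)<\frac12.$$
The product in Theorem 5.1 is therefore at least $2^{-|S|-1}\ge1/(2w_i(S))$. The hypothesis of that theorem holds, and the claim follows.

*Step 2: a representation by cells.* Fix this $z$ and take $Y=z$. By (5.10), condition (5.5) holds. Define
$$h_i(\mu):=F\Big(\sum_{j\le i}\mu_j+\sum_{j>i}z_j\Big)-F\Big(\sum_{j<i}\mu_j+\sum_{j\ge i}z_j\Big).$$
Then $F(\mu)=F(z)+\sum_ih_i(\mu)$ for all $\mu$.

With $J=\{j:j>i\}$, we have $h_i(X)=\Delta_i(X^J)$ and $\rho_i(h_i,X)\le\rho_i^*$. Hence $R(h_i,i,X)\le L(\rho_i^*+1)$, and (5.6) bounds its tail. By Lemma 5.2(a),
$$\psi_i(h_i(X))\le\max_{S\subset\mathcal C_i}\psi_i(\Delta_i(X^S)).$$
By (5.10), we may apply (5.7) to the right-hand side. For a small constant $\beta'>0$, it follows that
$$\mathbb E\Psi_i(X)\le C,\qquad\text{where }\ \Psi_i(\mu):=e^{\beta'R(h_i,i,\mu)^\alpha}+\psi_i(h_i(\mu))^\theta.\tag{5.11}$$

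*Step 3: from cells to sample points.* We need bounds for every inserted point $x$, and some locations may interact badly with $z$. We give those locations score zero. By the Mecke formula, Hölder's inequality and (5.11),
$$\int_{V_j}\mathbb E\Psi_i(X+\delta_x)^\theta\,\lambda(dx)=\mathbb E\big[X(V_j)\Psi_i(X)^\theta\big]\le C.$$
Multiply by $(1+|i-j|)^{-\omega-1}$ and sum over $i$, using (5.1). Since $\lambda(V_j)\ge c$, Markov's inequality yields a Borel set $G$ such that $\lambda(G\cap V_j)\ge\lambda(V_j)/2$ for all $j$, and
$$\mathbb E\Psi_i(X+\delta_x)^\theta\le C(1+d_s(x,i))^{\omega+1},\qquad x\in G,\quad i\in I.\tag{5.12}$$
Every cell that meets $B_y(r-2L)$ lies in $B_y(r)$. Hence, for either input, (2.1) gives
$$\mathbb P\big(\eta(G\cap B_y(r))=0\big)\le Ce^{-cr^\omega},\qquad y\in\mathbb X,\quad r\le\operatorname{diam}\mathbb X.\tag{5.13}$$

Call the points of $\mu|_G$ nearest to $i$ the *carriers* of $i$, and divide $h_i(\mu)$ equally among them. Let $f_0(x,\mu)$ be the total received by $x$. Then $f_0(x,\cdot)=0$ for $x\notin G$, and
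$$F(\mu)=F(z)+\sum_{x\in\mu}f_0(x,\mu)\qquad\text{whenever }\mu(G)>0.\tag{5.14}$$

We check that $f_0$ satisfies $\mathsf A^*(\alpha,p_5)$ under $\mathcal P_s$. Let $x\in G$. By (5.13), $x$ carries $i$ in $X+\delta_x$ with probability at most $Ce^{-cd_s(x,i)^\omega}$. Bound (5.12) controls the truncated moment of order $p_4$ of $h_i(X+\delta_x)$. Minkowski's and Hölder's inequalities give
$$\big\|\,|f_0(x,X+\delta_x)|\wedge e^{\beta\sigma}\big\|_{p_5}\le C\sum_ie^{-cd_s(x,i)^\omega}\le C.$$
Similarly, by the Cauchy–Schwarz inequality and $\alpha\le\omega$,
$$\mathbb P\big(f_0(x,X+\delta_x)\ne0\big)\le C\sum_ie^{-cd_s(x,i)^\omega-cd_s(i,\mathbb K)^\alpha}\le Ce^{-cd_s(x,\mathbb K)^\alpha}.$$

For the radius, let $4L\le r\le\operatorname{diam}\mathbb X$. By (5.1), (5.12) and (5.13), the following both hold with probability at least $1-Ce^{-cr^\alpha}$:

- $X$ has a point in $G\cap B_j(r/4)$ for each $j\in I\cap B_x(r+L)$;
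- $R(h_i,i,X+\delta_x)<r$ for each $i\in I\cap B_x(r)$.

Suppose that they hold, and let $d_s(x,i)>r$. Take the point $y$ at distance $r$ from $x$ on a geodesic to $i$. Some point of $X|_G$ lies within $r/2$ of $y$. This point belongs to $B_x(2r)$ and is closer to $i$ than $x$ is. So $x$ does not carry $i$, however $X$ is changed outside $B_x(2r)$.

If instead $d_s(x,i)\le r$, then both $h_i$ and the share of $x$ in it are unaffected by such changes. Thus $f_0(x,\cdot+\delta_x)$ is $2r$-determined at $(x,X)$. This proves (A1).

By Lemma 5.3, $f_0$ satisfies $\mathsf A^*(\alpha,p_6)$ under $\eta$ for either input.

*Step 4: removing the truncation.* Let $\bar\eta$ be the full sample, $\mathcal P_s$ or $\xi_n$. Then $m_0:=\mathbb EF(\bar\eta)$ exists, and for all $x$,
$$\|F(\bar\eta)-m_0\|_{p_1}+\|F(\eta+\delta_x)-m_0\|_{p_1}\le Cs.\tag{5.15}$$
To see this, compare $\bar\eta$ with an independent copy. For Poisson input, use (5.2), (5.3) and (5.9) with $V=\mathbb X$ and $u=p$. For binomial input, replace the $n$ points one at a time; each step is a difference of two add-one costs at a copy of $\xi_{n-1}$. Jensen's inequality then bounds the first norm. The second differs from it by at most $2a^{1/p}$, by (A3).

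If $s$ is below any fixed constant $s_0$, then (5.15) shows that $m=m_0$ and $f(x,\mu)=(F(\mu)-m_0)/\mu(\mathbb X)$ satisfy the theorem. We may therefore take $s$ large.

Let $T=e^{c\sigma}$ be the truncation level for $f_0$. Since $\mathbb P(\eta(G)=0)\le e^{-s/4}$, we can decrease $c$ so that this probability is at most $T^{-p_6}$. Call $x\in\mu$ *exceptional* if $|f_0(x,\mu)|>T$ or $\mu(G)=0$. Put $f:=f_0$ at the other points, and let the exceptional points share equally the remainder
$$F(\mu)-F(z)-\sum_{x\text{ not exceptional}}f_0(x,\mu).$$
If $\mu\ne0$ has no exceptional point, this remainder vanishes by (5.14). So (3.1) holds with $m=F(z)$.

Let $E_x$ be the event that $x$ is exceptional in $\eta+\delta_x$. Then $\mathbb P(E_x)\le CT^{-p_6}$, which gives (A2) for $f$. Off $E_x$, the function $f(x,\cdot+\delta_x)$ is $r$-determined as soon as $f_0(x,\cdot+\delta_x)$ is and $\eta(G\cap B_x(r))>0$. Together with (5.13), this gives (A1).

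It remains to prove (A3). The expected number of exceptional points of $\bar\eta$ is at most $CsT^{-p_6}$, which tends to zero. For large $s$, the following therefore hold simultaneously with positive probability: $\bar\eta$ has no exceptional point, $1\le\bar\eta(\mathbb X)\le8s$, and $|F(\bar\eta)-m_0|\le Cs$. By (5.14), it follows that $|m_0-F(z)|\le CsT$. Consequently, on $E_x$,
$$|f(x,\eta+\delta_x)|\le|F(\eta+\delta_x)-m_0|+CT\big(s+\eta(\mathbb X)\big).$$
Choose $q<q'<p_6$. Hölder's inequality and (5.15) yield
$$\|f(x,\eta+\delta_x)\mathbf 1_{E_x}\|_q\le Cs\,\mathbb P(E_x)^{1/q-1/p_1}+CsT\,\mathbb P(E_x)^{1/q'}\le CsT^{-c}\le C.$$
Off $E_x$ we have $|f|=|f_0|\wedge T$, whose $L^q$ norm is bounded. This completes the proof. ∎

### 5.5. Proof of Theorem 3.2

Put $\theta:=(q/p)^{1/2}$ and take $\Lambda$ from Proposition 5.1. Fix $L$ so that the right-hand side of (5.4) is at most $e^{-\Lambda r^\alpha/\theta}$ for all $r\ge4$. Let $X,X'$ be independent copies of $\mathcal P_s$, and let $Y$ be an independent Poisson process with intensity measure $v\,d\lambda$.

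With $t:=1/(1-\theta)$, the density of $Y_j$ with respect to $X_j$ has $t$-th moment
$$\exp\int_{V_j}\big(v^t-1-t(v-1)\big)\,d\lambda.$$
Choose $\varepsilon$ so that this is at most $2^t$ for every $j$. For $S\subset I\setminus\{i\}$ and any $U\ge0$, Hölder's inequality and $2^{|S|}\le w_i(S)$ give
$$\mathbb E\,U(X^S,Y_i)^\theta\le2w_i(S)\big(\mathbb EU(X,X_i')\big)^\theta.\tag{5.16}$$
Taking $U$ to be an indicator verifies (5.5). Then (5.16) and (5.7) show that, for every $\varphi\ge0$,
$$\mathbb E\max_{S\subset\mathcal C_i}\varphi\big(X^{S\cup\{i\}}\big)^{\theta^2}\le C\big(\mathbb E\varphi(\mathcal P_s)\big)^{\theta^2}.\tag{5.17}$$

Fix $x\in V_i$. We apply Lemma 5.2 with $J=I\setminus\{i\}$ and $g=\Delta_i^{Y_i+\delta_x,Y_i}$, for which $g(X^S)=D_xF(X^{S\cup\{i\}})$. Part (a) gives
$$D_xF(Y)=D_xF\big(X^{\mathcal C_i\cup\{i\}}\big).$$
The choices $\varphi=\mathbf 1\{D_xF\ne0\}$ and $\varphi=|D_xF|^p$ in (5.17) now prove (A2), and (A3) with exponent $q$.

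Finally, let $r\ge4$ and suppose that $D_xF$ is not $L(2r+2)$-determined at $(x,Y)$. Then $\rho_i(g,X^J)>2r$. By part (b), $\rho_i(g,X^S)>r$ for some $S\subset\mathcal C_i$. Hence $D_xF$ is not $(Lr/2)$-determined at $(x,X^{S\cup\{i\}})$. By (5.17), such an $S$ exists with probability at most $Ce^{-cr^\alpha}$. This proves (A1). ∎

## 6. Proofs for Section 4

### 6.1. Proof of Theorem 4.1

Call $x\in\mu$ *paired* if another point of $\mu$ lies in $B_x(e^{-s})$. Define
$$f_s(x,\mu):=(-1)^{\mu(\mathbb X)}\mathbf 1\{x\text{ is paired}\}.$$
At an unpaired point, the score is $e^{-s}$-determined. An inserted point is paired with probability at most $Ce^{-s}$. Since $(\operatorname{diam}\mathbb X)^d\le Cs$, the score satisfies $\mathsf A(d,p)$ for every $p$.

Let $M(\mu)$ be the number of paired points. Then $|D_xF_s(\mu)|=M(\mu+\delta_x)+M(\mu)$. For $r<s^{1/d}/2$, we can insert two very close points outside $B_x(r)$, and this strictly increases the right-hand side. So $D_xF_s$ is never $r$-determined. ∎

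### 6.2. An Obstruction to Score Representations

Let $W_1$ and $W_2$ be the slabs in which the first coordinate is at most $1/3$ and at least $2/3$, respectively. No ball of radius $r_s$ meets both. Given a representation (3.1), let $N_f(\mu)$ count the points $x\in\mu$ for which $f(x,\cdot+\delta_x)$ is not $r_s$-determined at $(x,\mu-\delta_x)$. By the Mecke formula,
$$\mathbb EN_f(\mathcal P_s)\le s\,\pi_s(f).\tag{6.1}$$

**Lemma 6.1.** *Let $\mu^{kl}=\nu+u_k+u'_l$, for $k,l\in\{0,1\}$, be nonzero configurations, with $u_0,u_1$ supported in $W_1$ and $u_0',u_1'$ supported in $W_2$. If $\sum_{k,l}(-1)^{k+l}F(\mu^{kl})\ne0$, then $\sum_{k,l}N_f(\mu^{kl})\ge1$.*

*Proof.* Suppose that all four counts vanish. If $B_x(r_s)$ misses $W_2$, then neither the multiplicity nor the score of $x$ in $\mu^{kl}$ depends on $l$. Otherwise the ball misses $W_1$, and neither depends on $k$. Each $x$ therefore contributes zero to the alternating sum of (3.1), and so does $m$. ∎

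### 6.3. Proof of Theorem 4.2

Let $\sigma=s^{\alpha/d}$. Choose cubes $U\subset W_1$ and $U'\subset W_2$, each of $\lambda$-measure $3^{-d}\sigma$, and put
$$F_s(\mu):=\mathbf 1\{\mu(U\cup U')=0\}.$$
Then $D_xF_s=-\mathbf 1\{x\in U\cup U'\}F_s$. For $x\in U\cup U'$, this cost is $r$-determined once $(U\cup U')\cap B_x(r)$ contains a point. The probability that it contains none is at most $e^{-c\min(r^d,\sigma)}$. For $r\le\operatorname{diam}\mathbb X$ this is at most $Ce^{-cr^\alpha}$, so $\mathsf A(\alpha,p)$ holds.

Apply Lemma 6.1 to $\mathcal P_s$ and the three configurations obtained by emptying $U$, $U'$, or both. Its hypotheses hold whenever $\mathcal P_s$ has points in $U$, in $U'$ and outside $U\cup U'$. For large $s$, this has probability at least $1/2$. Each of the four configurations has density at most $e^\sigma$ with respect to $\mathcal P_s$. By (6.1),
$$\tfrac12\le4e^\sigma s\,\pi_s(f).\qquad∎$$

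### 6.4. Proof of Theorem 4.3

Let $h:=\lfloor s/3\rfloor\ge2$. Choose disjoint Borel sets $U_1,\dots,U_h\subset W_1$ and $U_1',\dots,U_h'\subset W_2$, each of $\lambda$-measure $\log2$. Each of them is empty with probability $1/2$. Let $E$ be the set of configurations in which, for every $j$, exactly one of $U_j$ and $U_j'$ is empty. Put
$$F_s(\mu):=\mu(\mathbb X)+\mathbf 1_E(\mu).$$

All add-one costs lie in $[0,2]$. Under $\mathcal P_s|_A$, the $2h$ sets are occupied independently, each with probability at most $1/2$. So each pair meets its constraint with probability at most $1/2$. Inserting up to two points affects at most two pairs, and the resulting configuration lies in $E$ with probability at most $2^{2-h}$. Each cost involves two such configurations, so it differs from $1$ with probability at most $2^{3-h}\le2^{4-s/3}$. This proves the first assertion.

For the second, let $\nu$ be the restriction of $\mathcal P_s$ to the complement of $U_1\cup U_1'$, conditioned on the constraints with $j\ge2$. Let $(u_0,u_1)$ consist of the empty configuration and a Poisson sample on $U_1$ conditioned to be nonempty, in uniformly random order. Define $(u_0',u_1')$ on $U_1'$ in the same way. Take $\nu$ and the two pairs to be independent.

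The four configurations $\mu^{kl}$ are nonzero, and the alternating sum of $F_s$ over them is $\pm2$. Conditioning two independent fair bits to differ leaves each of them fair. Hence the restriction of each $\mu^{kl}$ to $W_1^c$ is Poisson with intensity measure $\lambda|_{W_1^c}$, and likewise for $W_2^c$.

Split the points counted by $N_f$ according to whether their ball of radius $r_s$ meets $W_2$. This writes $N_f$ as a function of the restriction to $W_1^c$ plus a function of the restriction to $W_2^c$. Therefore $\mathbb EN_f(\mu^{kl})=\mathbb EN_f(\mathcal P_s)$ for all $k,l$. Lemma 6.1 and (6.1) give $1\le4s\,\pi_s(f)$. ∎
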